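# TOTALLY ASYNCHRONOUS TRACKING AND THE LIMITS OF DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed dynamic programming tolerates arbitrary delays and needs no restart when its data change. We ask which other computations share these properties. We study iterations whose scalar components are updated from boundedly many values, any of which may be outdated or out of order. From arbitrary initial conditions, and despite vanishing errors, the output must approach the range of answers allowed by the fluctuating data.

For continuous updates and answers that are monotone in the data, we show that every such iteration can be replaced by a monotone fixed point equation with twice as many unknowns. We then consider equations of bounded fan-in that are monotone in both unknowns and data. If every solution gives the value of the $n\times n$ assignment problem, there must be at least $2^{n^{1/3-o(1)}}$ unknowns. No speed of convergence is assumed, so the bound applies to the iterations above however slowly they converge. For another problem solvable in polynomial time, size times settling time remains superpolynomial even if the tracking error may exceed the synchronous one by any constant factor.

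## 1. Introduction

Bertsekas [1] showed that monotone equations of dynamic programming type can be solved by unsynchronized processors, often from essentially arbitrary initial conditions. He emphasized that such an algorithm can be left running while its data change. Later work gave general sufficient conditions for asynchronous convergence [2], [3] and bounds on tracking errors [4], [5]. Converse theorems are known for linear iterations [6], for finite domains [7], and in terms of Lyapunov functions [8].

These results concern a given iteration. We ask instead whether a given *problem* admits any asynchronous tracking algorithm of reasonable size, when auxiliary variables and update rules may be chosen freely. The answer has two parts. First, in the model of Section 3, dynamic programming is the only method available, up to a change of variables. Second, the assignment problem has no small dynamic programming formulation, even with an infinite horizon.

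The second part is the main technical result. Lower bounds are known for finite dynamic programming recursions [9], [10], monotone Boolean circuits [11], [12], and monotone real circuits [13], [14]. They count the operations of a finite computation, so they do not exclude a small equation that is iterated for a very long time. As noted in [1], nonpolynomial iteration counts arise already for shortest paths. Boolean feedback loops can be unrolled at polynomial cost, and have been studied in connection with these methods [15]. Real loops cannot: Proposition 4 shows that their least fixed points compute every monotone Boolean function in linear size. Our bound therefore rests on the hypothesis that lets [1] dispense with restarts, namely that the answer is the same from above and from below.

The closest earlier ideas are the following. Ikenmeyer et al. [16] proved that hazard-free circuits for a monotone Boolean function are no smaller than monotone circuits. This is the acyclic Boolean precursor of our Proposition 2. Following the endpoints of intervals by a monotone system of twice the dimension is a standard device [17]. Our lower bound uses Razborov's approximation method [11], its real-valued form due to Pudlák [13], and the matching sunflower lemma of Cavalar et al. [12], who obtained the exponent $1/3$ for Boolean circuits. The new step is to take a fixed point among the approximators. Approximation errors are then paid once per unknown, regardless of the number of iterations.

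Sections 2 and 3 describe the problems and the computation model. Section 4 proves the converse theorem, and Section 5 the lower bound. Section 6 considers larger tracking errors.

## 2. Problem Formulation

A problem is a nondecreasing real function $F$ of a *data vector* $g\in[0,1]^m$. Vectors are ordered coordinatewise, and logarithms have base 2.

A *dynamic programming model* with $s$ states and *fan-in* $d$ consists of a product $\mathcal J$ of $s$ nonempty closed intervals of $[-\infty,\infty]$ and mappings $T_g:\mathcal J\to\mathcal J$. Each coordinate $T_g(J)(x)$ must be nondecreasing in $(J,g)$ and depend on at most $d$ of these $s+m$ variables. No continuity is required.

By Tarski's theorem [18], $T_g$ has a least fixed point $J_g^-$ and a greatest fixed point $J_g^+$, and

$$T_g(J)\le J\ \Rightarrow\ J_g^-\le J,\qquad J\le T_g(J)\ \Rightarrow\ J\le J_g^+. \tag{1}$$

The model *represents $F$ within $\varepsilon$* if

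$$F(g)-\varepsilon\le J_g^-(1)\le J_g^+(1)\le F(g)+\varepsilon\qquad\text{for all } g. \tag{2}$$

This is the framework of [1] with the dependence on the data made explicit. Uniqueness of the fixed point is required only approximately, and only at the output state.

**Example 1 (Bellman Equations):** Consider shortest path problems with positive lengths and a destination reachable from every node, finite discounted Markov decision problems, or finite discounted turn-based stochastic games. Let the costs be nondecreasing affine functions of $g$. Splitting sums, minima and maxima into binary operations gives a model with $d=2$ and a unique fixed point. Its number of states is proportional to the number of operations in the Bellman equation, whatever the discount factor.

**Example 2 (Assignment):** Index the data by the edges of the complete bipartite graph $K_{n,n}$ and let

$$A_n(g)=\max_M\sum_{e\in M}g_e,$$

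where $M$ ranges over perfect matchings.

**Example 3 (Nested Bottleneck Assignment):** Let $F_0(g)=g$ for a scalar $g$. For $j\ge1$, divide $n^{2j}$ data into equal blocks $g_e$ indexed by the edges of $K_{n,n}$, and put

$$F_j(g)=\max_M\min_{e\in M}F_{j-1}(g_e).$$

The function $F_r$ has Lipschitz constant 1 in the maximum norm and is computable in time polynomial in the length of its input.

## 3. A Model for Asynchronous Tracking

An *iteration* has $N$ scalar components $z_v\in X_v\subset\mathbb R$ and update maps $f_v:X\times[0,1]^m\to X_v$, where $X=\prod_vX_v$. Each $f_v$ depends on at most $d$ variables. The output is $z_1$. We consider two kinds of iteration:

- In a *continuous* iteration, each $X_v$ is a compact interval and each $f_v$ is continuous.
- In a *digital* iteration, each $X_v$ has at most $q$ elements and the maps $f_v$ are arbitrary.

Neither kind need be monotone or contractive.

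An *execution* is driven by a data path $g(t)$, $t\ge-1$. It starts from an arbitrary history $z(t)\in X$, $-1\le t\le0$, that is constant on each of finitely many pieces. Afterwards a component changes only at its update times.

**Assumption (A):** Every interval $[t,t+1]$ with $t\ge0$ contains at least one update of each component, and only finitely many. In an update at time $t$, each argument of $f_v$, whether a component or a datum, has the value that it had at some time in $[t-1,t)$. These times may be chosen separately for each argument and each update.

The number of updates per unit time is not bounded. This is therefore total asynchrony in the sense of [3, Chapter 6], with a clock attached. It permits more than the buffer scheme of [1]: values may be used out of order, and a component may use an old value of itself. The latter permission is discussed at the end of Section 4.

An execution is *exact* if every update assigns the value given by $f_v$. It is *asymptotically exact* if the assigned values lie in $X_v$ and their errors tend to zero.

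The iteration *tracks $F$ within $\varepsilon$* if, for every box $[a,b]\subset[0,1]^m$, every asymptotically exact execution with data in $[a,b]$ satisfies

$$F(a)-\varepsilon\le\liminf_{t\to\infty}z_1(t)\le\limsup_{t\to\infty}z_1(t)\le F(b)+\varepsilon. \tag{3}$$

In words, the output eventually lies between the answers for the lowest and the highest data. Proposition 1 shows that one may equivalently consider only exact executions and require the approach to this interval to be uniform.

With lockstep updates, (3) is easy to achieve. A layered Boolean circuit outputs the answer for a rounded snapshot of the data taken a fixed time earlier. Thus Examples 2 and 3 can be tracked synchronously, to any fixed accuracy, by digital iterations of polynomial size.

## 4. Convergence Analysis

For a data box $B$ and a product set $Z\subset X$, define

$$\Psi_B(Z)=\prod_v f_v(Z\times B),\qquad Z^k(B)=\Psi_B^k(X),\qquad Z^\infty(B)=\bigcap_kZ^k(B).$$

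The sets $Z^k(B)$ are nonempty, compact and decreasing. In the continuous case they are products of intervals. We have

$$\Psi_B(Z^\infty(B))=Z^\infty(B). \tag{4}$$

In the digital case this holds because the sequence becomes constant. In the continuous case, a point of $Z_v^\infty$ has a preimage under $f_v$ in every $Z^k\times B$, and a limit point of these is a preimage in $Z^\infty\times B$. The reverse inclusion is immediate.

**Lemma 1:** Every exact execution with data in $B$ satisfies $z(t)\in Z^k(B)$ for $t\ge2k-1$. Conversely, for $k\ge1$, every point of $Z_1^k(B)$ is the output of some such execution at a time greater than $(k-1)/2$.

**Proof:** The first statement holds for $k=0$. If it holds for $k$, every update of $v$ at a time at least $2k$ produces a value in $Z_v^{k+1}$. Each component has such an update by time $2k+1$, which completes the induction.

For the converse, let $\xi\in Z_1^k$. Working backwards from $j=k$, choose nonempty finite product sets $Y^j\subset Z^j$ such that $\xi\in Y_1^k$ and $Y^j\subset\Psi_B(Y^{j-1})$. Call $((j-1)/2,j/2]$ the $j$th *window*.

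In every window, let the data move continuously from the lower corner of $B$ to the upper corner and back. In window 0, let the initial history of $z_v$ run through $Y_v^0$. In window $j$, update $z_v$ once for each point of $Y_v^j$, so that it takes that value. All required arguments occurred in window $j-1$, so Assumption (A) holds. After window $k$, continue in any admissible way. Q.E.D.

**Proposition 1:** For a continuous or digital iteration, a data box $B$, and a closed interval $I$, the following are equivalent.

(a) In every asymptotically exact execution with data in $B$, the distance from $z_1(t)$ to $I$ tends to zero.

(b) This distance tends to zero uniformly over exact executions with data in $B$.

(c) $Z_1^\infty(B)\subset I$.

The sufficiency of (c) is a form of the asynchronous convergence theorem of [2], [3].

**Proof:** Lemma 1 and compactness show that (b) and (c) are equivalent.

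Assume (c), and let $L_v$ be the set of limit points of $z_v(t)$ in an asymptotically exact execution. Each point of $L_v$ is a limit of updated values. Passing to a subsequence along which the arguments converge gives $L\subset\Psi_B(L)$ for $L=\prod_vL_v$. In the digital case the same inclusion holds because the errors are eventually zero and the component arguments are eventually constant along the subsequence. By induction $L\subset Z^k(B)$ for every $k$, and (a) follows.

Assume (a). Choose finite sets $Y_v^j\subset Z_v^\infty(B)$ that are $1/(j+1)$-dense in $Z_v^\infty(B)$, taking the whole set in the digital case. By (4) and uniform continuity, every point of $Y_v^j$ is within a vanishing distance of $f_v(Y^{j-1}\times B)$. In the digital case that distance is zero. The window construction, continued forever, gives an asymptotically exact execution whose output has every point of $Z_1^\infty(B)$ as a limit point. Hence (c) holds. Q.E.D.

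For a given iteration, put

$$s=2N\ \text{ (continuous case)},\qquad s=3Nq^{d+1}\ \text{ (digital case)}. \tag{5}$$

**Proposition 2:** If an iteration tracks $F$ within $\varepsilon$, then a dynamic programming model with at most $s$ states and fan-in $2d$ represents $F$ within $\varepsilon$. If the iteration is continuous, the model is continuous in $(J,g)$ and has bounded intervals.

Conversely, a continuous model with bounded intervals that represents $F$ within $\varepsilon$ is an iteration that tracks $F$ within $\varepsilon$.

**Proof:** Let $Z^*=Z^\infty(\{0\})$. Consider the product sets $Z$ with $Z^*\subset Z\subset X$, restricted in the continuous case to products of closed intervals. Define

$$T_g(Z)=\Psi_{[0,g]}(Z).$$

By (4), this mapping preserves the family. It is nondecreasing in $Z$ and $g$.

Let $Z$ be any fixed point. Then $Z\subset Z^\infty([0,g])$, so Proposition 1 gives $\max Z_1\le F(g)+\varepsilon$. Also, $Z$ contains the nonempty set $\Psi_{\{g\}}^k(Z)\subset Z^k(\{g\})$ for every $k$. By compactness $Z$ meets $Z^\infty(\{g\})$, and therefore $\max Z_1\ge F(g)-\varepsilon$.

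In the continuous case, write $Z_v=[L_v,U_v]$ and use the $2N$ coordinates $U_v,-L_v$, with $U_1$ as output. Inclusion becomes the coordinatewise order. Each new endpoint is a continuous function of at most $2d$ variables.

In the digital case, use a state for the indicator of each statement $\xi\in Z_v$. Fix it at 1 if $\xi\in Z_v^*$, and read values below 1 as 0. Every other new indicator is a maximum of at most $q^d$ terms, one for each tuple of component arguments. A term equals 1 if the tuple is allowed by $Z$ and produces $\xi$ for some data in $[0,g]$. It is a nondecreasing function of at most $d$ variables. Introduce states for these terms and for binary maxima, and at most $q$ further states to compute $\max Z_1$. The total is at most $3Nq^{d+1}$.

For the converse, let $\underline J$ and $\bar J$ be the corners of $\mathcal J$. By monotonicity,

$$Z^k([a,b])\subset[T_a^k(\underline J),\,T_b^k(\bar J)].$$

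The two corner sequences are monotone and, by continuity, converge to fixed points of $T_a$ and $T_b$. Now (2) and Proposition 1 give (3). Q.E.D.

In the continuous case the construction also preserves speed. Suppose that, for every box, all exact executions obey the bounds in (3) from time $R$ onward. For any starting set $Z$, the set $T_g^k(Z)$ lies in $Z^k([0,g])$ and meets $Z^k(\{g\})$. By Lemma 1, its output is within $\varepsilon$ of $F(g)$ once $k\ge2R+1$.

Delays in a component's own value can often be dispensed with. Call a continuous iteration *latch-free* if, with the other arguments frozen, repeated application of $f_v$ to $z_v$ converges to a limit $h_v$ that does not depend on the starting value. Any update that is a contraction in its own variable has this property. The limit is the unique fixed point of a continuous map on a compact interval, so $h_v$ is continuous in the other arguments.

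Suppose a latch-free iteration satisfies (3) in those executions where components always use their own current values. Apply the construction in the proof of (a)$\Rightarrow$(c) to $h$. Simulate each update of $h_v$ by enough updates of $f_v$ with the other arguments frozen, and absorb the remainder in the vanishing error. Then $h$ satisfies (c), so Proposition 2 again yields a model with $2N$ states and fan-in $2d$.

## 5. Complexity Analysis

Throughout this section and the next, $n\ge2$ and

$$w=\left\lfloor c\,(n/\log^2n)^{1/3}\right\rfloor,$$

where $c>0$ is a sufficiently small absolute constant. In particular, $w\ge1$ implies $n\ge27$ and $w\le n/2$.

**Proposition 3:** A dynamic programming model of fan-in $d$ that represents $A_n$ within $\sqrt n/8$ has at least $2^{\lfloor w/d\rfloor-1}$ states. Consequently, an iteration of fan-in $d$ that tracks $A_n$ within $\sqrt n/8$ satisfies

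$$N\ge 2^{\lfloor w/(2d)\rfloor-2}\ \text{ (continuous case)},\qquad 6Nq^{d+1}\ge2^{\lfloor w/(2d)\rfloor}\ \text{ (digital case)}.$$

Since $A_n$ is positively homogeneous, the same bounds hold for data confined to $[0,\delta]^{n^2}$ and accuracy $\delta\sqrt n/8$, however small $\delta$ is.

The proof takes three lemmas. We may assume $w\ge1$. Identify a subgraph of $K_{n,n}$ with its zero-one data vector. Color the $2n$ vertices independently and uniformly with 0 and 1, and let $G_\chi$ consist of the edges whose ends have the same color under the coloring $\chi$.

Let $\mathcal M_j$ be the set of matchings with at most $j$ edges, including the empty one, and put $\eta=n^{-4w}$. A nonempty family $\mathcal F\subset\mathcal M_w$ *covers* $C\in\mathcal M_w$ if

$$\Pr[\,C\subset G_\chi\text{ and no }W\in\mathcal F\text{ satisfies }W\subset G_\chi\,]\le\eta.$$

We use the robust sunflower theorem [19], with the bound of [20], [21]. It gives an absolute constant $K_0$ with the following property. If $k\ge2$ and $\eta<1/2$, every family of more than $(K_0\log(k/\eta))^k$ sets of size $k$ has a nonempty subfamily $\mathcal S$ and a set $K$, properly contained in each member of $\mathcal S$, such that a uniformly random subset of the ground set contains some $S\setminus K$, $S\in\mathcal S$, with probability at least $1-\eta$.

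The next lemma and its proof are from [12].

**Lemma 2:** Let $1\le j\le w$. Any family of more than $(n/16)^j$ matchings of size $j$ has a subfamily that covers a matching properly contained in each member of the subfamily.

**Proof:** Give every vertex a random label in $\{1,\dots,j\}$. Call a matching of size $j$ *aligned* if the ends of each edge share a label and different edges have different labels. This has probability $j!/j^{2j}\ge(ej)^{-j}$.

For small $c$ we have $ew(K_0\log(2w/\eta))^2\le n/16$. Some labeling therefore aligns more than $(K_0\log(2j/\eta))^{2j}$ members of the family. Aligned matchings are determined by their vertex sets. Apply the sunflower theorem to these sets, obtaining $\mathcal S$ and $K$.

Let $C$ consist of the edges joining equally labeled vertices of $K$. It is properly contained in every matching of the subfamily. Condition on the colors of $K$. For a vertex outside $K$, define its target color to be that of the vertex of $K$ with the same label if there is exactly one, and 1 otherwise. Vertices receive their target colors independently with probability $1/2$. With probability at least $1-\eta$, all vertices of some $S\setminus K$ do so. Every edge of the corresponding matching outside $C$ then belongs to $G_\chi$. Q.E.D.

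Call $\varphi:\mathcal M_w\to[-\infty,\infty]$ *closed* if

$$\varphi(C)\ge\min_{W\in\mathcal F}\varphi(W)\qquad\text{whenever }\mathcal F\text{ covers }C. \tag{6}$$

A closed function is nondecreasing, because $\{W\}$ covers $C$ when $W\subset C$. Call $W$ a *minterm* of $\varphi$ if every proper subset of $W$ has a strictly smaller value. Every matching in $\mathcal M_w$ contains a minterm of the same value.

**Lemma 3:** A closed function has at most $(n/16)^j$ minterms of size $j\ge1$. Every function $\psi$ on $\mathcal M_w$ has a least closed majorant $\hat\psi$, whose values are among those of $\psi$. With probability at least $1-n^{-w}$,

$$\max_{W\subset G_\chi}\hat\psi(W)=\max_{W\subset G_\chi}\psi(W). \tag{7}$$

**Proof:** If there were more minterms, Lemma 2 and (6) would give a proper subset of one of them with at least the same value. This is impossible.

To construct $\hat\psi$, repeatedly choose a violated inequality (6) with the largest right side, and raise its left side to that value $\theta$. Any right side changed by this step is a minimum that includes $\theta$, and so is at most $\theta$. The successive values of $\theta$ are therefore nonincreasing, and no matching is raised twice.

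The procedure stops after at most $|\mathcal M_w|\le n^{3w}$ steps. By induction it never exceeds any closed majorant of $\psi$. A step changes the maximum over $W\subset G_\chi$ only if $G_\chi$ contains $C$ and no member of $\mathcal F$. This has probability at most $\eta$, and a union bound gives (7). Q.E.D.

From now on, $M$ is a uniformly random perfect matching, and $G$ is $G_\chi$ conditioned on the number of vertices of color 1 being odd. The graph $G$ has no perfect matching. For a matching $W$ of size $j\le w$,

$$\Pr[W\subset M]\le(2/n)^j,\qquad\Pr[W\subset G]=2^{-j}. \tag{8}$$

**Lemma 4:** For every model with $s$ states and fan-in $d$, defined at least on zero-one data, and for every $\theta$,

$$\Pr[J_M^-(1)\ge\theta]\le\Pr[J_G^+(1)\ge\theta]+s\,2^{-\lfloor w/d\rfloor}.$$

**Proof:** Put $\ell=\lfloor w/d\rfloor$. The claim is trivial if $\ell=0$, so assume $\ell\ge1$.

Consider families $\Phi=(\varphi_1,\dots,\varphi_s)$, where $\varphi_x$ maps $\mathcal M_\ell$ into the interval of state $x$. They form a complete lattice. For any graph $H$, define $\Phi[H]\in\mathcal J$ by

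$$\Phi[H](x)=\max\{\varphi_x(W):W\in\mathcal M_\ell,\ W\subset H\}.$$

For $W\in\mathcal M_w$ let $\psi_x(W)=T_W(\Phi[W])(x)$. The mapping that sends $\Phi$ to the restrictions of $\hat\psi_1,\dots,\hat\psi_s$ to $\mathcal M_\ell$ is nondecreasing. By Tarski's theorem we can fix $\Phi$ such that

$$\varphi_x=\hat\psi_x\ \text{ on }\mathcal M_\ell,\qquad x=1,\dots,s. \tag{9}$$

We compare this one family with the true fixed points in three steps.

1) *Usually $J_M^-\le\Phi[M]$.* Fix a state $x$. For each state argument $y$ of its update, choose a matching in $M$ that attains $\Phi[M](y)$. Add those data arguments that are edges of $M$. The union $W\subset M$ has at most $d\ell\le w$ edges, and all arguments have the same values for $W$ as for $M$. Hence

$$T_M(\Phi[M])(x)=\psi_x(W)\le\hat\psi_x(W)=\hat\psi_x(W')$$

for some minterm $W'\subset W$ of $\hat\psi_x$. If $|W'|\le\ell$, then (9) bounds the last expression by $\Phi[M](x)$.

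By Lemma 3 and (8), the probability that $M$ contains a larger minterm of $\hat\psi_x$ is at most $\sum_{j>\ell}8^{-j}\le2^{-\ell-1}$. Thus $T_M(\Phi[M])\le\Phi[M]$ except with probability $s2^{-\ell-1}$. By (1), this inequality implies $J_M^-\le\Phi[M]$.

2) *Usually $\Phi[G]\le J_G^+$.* Conditioning on parity at most doubles probabilities. So (7) holds for $G$ and all the functions $\psi_x$, except with probability $2sn^{-w}\le s2^{-\ell-1}$. When it holds, (9) and monotonicity give

$$\Phi[G](x)\le\max_{W\subset G}\hat\psi_x(W)=\max_{W\subset G}\psi_x(W)\le T_G(\Phi[G])(x)$$

for all $x$. By (1), $\Phi[G]\le J_G^+$.

3) *We have $\Pr[\Phi[M](1)\ge\theta]\le\Pr[\Phi[G](1)\ge\theta]$.* The event $\Phi[H](1)\ge\theta$ says that $H$ contains a minterm of $\hat\psi_1$ of size at most $\ell$ and value at least $\theta$. If there is no such minterm, both probabilities are zero. Otherwise let $j$ be the least size of one. If $j=0$, both probabilities are 1. If $j\ge1$, Lemma 3 and (8) bound the first by $\sum_{i\ge j}8^{-i}\le2^{-j}$, and the second is at least $2^{-j}$.

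The three steps together prove the lemma. Q.E.D.

**Proof of Proposition 3:** Let $D$ be the number of left vertices of color 1 minus the number of right vertices of color 1. Then $A_n(G)=n-|D|$. Before conditioning, $D+n$ is binomial with parameters $2n$ and $1/2$. After conditioning, $D$ is odd and takes each value with probability at most $2/\sqrt{\pi n}$. Since $n\ge27$,

$$\Pr[\,|D|\le\sqrt n/4\,]\le\frac{2(\sqrt n/4+1)}{\sqrt{\pi n}}\le\frac12.$$

Take $\theta=n-\sqrt n/8$. By (2), $J_M^-(1)\ge\theta$ always, while $J_G^+(1)<\theta$ whenever $|D|>\sqrt n/4$. Lemma 4 gives $s2^{-\lfloor w/d\rfloor}\ge1/2$. The bounds for iterations follow from Proposition 2. Q.E.D.

The proof compares a least fixed point with a greatest one. This cannot be avoided.

**Proposition 4:** Every nondecreasing Boolean function of $m\ge2$ bits equals $J_g^-(1)$, on zero-one data, in some model with $2m$ states and fan-in 2.

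**Proof:** Write the function as a conjunction of clauses $C_0,\dots,C_{L-1}$, each a disjunction of variables. Use unknowns $y$ and $y_e$ in $[0,L]$, with

$$y=\max_ey_e,\qquad y_e=\begin{cases}\lfloor y\rfloor+1&\text{if }y<L,\ e\in C_{\lfloor y\rfloor},\ g_e=1,\\ \lfloor y\rfloor&\text{otherwise.}\end{cases}$$

These maps are nondecreasing. Split the maximum into $m-1$ binary operations, and let the output be the indicator of $y=L$. Starting from zero, $y$ climbs to the index of the first unsatisfied clause, or to $L$ if there is none. The iteration then stops at the least fixed point. Q.E.D.

A monotone iteration of linear size can therefore decide whether a perfect matching exists, provided it is reset for each instance. By Lemma 4, making its answer independent of the initial condition raises the size to $2^{n^{1/3-o(1)}}$ or more.

## 6. Tracking with Larger Errors

One might hope to escape Proposition 3 by allowing some overshoot. Say that an iteration has *gain* $\Gamma$ and integer *settling time* $R$ at amplitude $\delta$ if every exact execution whose data stay in a box with sides at most $\delta$ satisfies

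$$|z_1(t)-F(g(t))|\le\Gamma\delta\qquad\text{for }t\ge R.$$

For Example 3, solving successive snapshots exactly gives gain 1.

**Proposition 5:** Suppose an iteration of fan-in $d$ for $F_r$ has gain $\Gamma<r/2$ and settling time $R$ at some amplitude $0<\delta\le1/r$. Then, with $s$ as in (5),

$$s(2R+1)\ge n^{-r}\,2^{\lfloor w/(2d)\rfloor}.$$

**Proof:** Measure data and output in units of $\delta$. Put $k=2R+1$, $\gamma=sk\,2^{-\lfloor w/(2d)\rfloor}$, and $U(B)=\max Z_1^k(B)$. By Lemma 1, if $B$ has sides at most 1, then $U(B)$ is within $\Gamma$ of some value of $F_r$ on $B$.

For random boxes $P$ and $Q$ on a subset of the data coordinates, write $P\preceq_\beta Q$ if

$$\Pr[U(P\times E)\ge r/2]\le\Pr[U(Q\times E)\ge r/2]+\beta$$

for every fixed box $E$ on the other coordinates.

Let $B(H)$ be a box that increases with the graph $H$, each of whose sides depends on at most one edge of $H$. We claim that

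$$B(M)\preceq_\gamma B(G). \tag{10}$$

Indeed, use $k$ successive layers of the construction in Proposition 2, with layer $j$ ranging between $Z^j(B(\emptyset)\times E)$ and $X$. This acyclic model has at most $sk$ states and fan-in $2d$. Its unique fixed point has output $U(B(H)\times E)$, so Lemma 4 applies.

Put $h_j=r-j$. A *pattern* assigns an interval to some coordinates and marks the others as *keys*. For a pattern $\Pi$, let $\Pi(I)$ be the box obtained by giving every key the interval $I$. We define a random pattern $\Pi_j$ and a random box $P_j$ on the data of $F_j$. The pattern $\Pi_0$ is a single key, and $P_0=\{r\}$. For $j\ge1$, with all choices independent:

- To form $\Pi_j$, draw $G$ and put a copy of $\Pi_{j-1}$ in each block. In the blocks $e\in G$, replace the keys by $[h_j,h_j+1]$. The other keys remain keys.
- To form $P_j$, draw $M$. Put a copy of $P_{j-1}$ in each block $e\in M$, and a copy of $\Pi_{j-1}(\{h_j\})$ in each other block.

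By induction, $F_j\ge r$ throughout $P_j$. Also $F_j\le a$ throughout $\Pi_j(\{a\})$, since every perfect matching uses an edge outside $G$.

We show that $P_j\preceq_{\beta_j}\Pi_j(\{h_j\})$, where $\beta_0=0$ and $\beta_j=n\beta_{j-1}+\gamma$. For $j=0$ the two boxes coincide. For $j\ge1$, replace the $n$ copies of $P_{j-1}$, one at a time, by copies of $\Pi_{j-1}(\{h_j+1\})$. By the induction hypothesis, applied conditionally on $M$ and the other blocks, this costs at most $n\beta_{j-1}$. Enlarging their keys to $[h_j,h_j+1]$ can only increase $U$.

All $n^2$ blocks now carry copies of $\Pi_{j-1}$ that are independent of $M$. Condition on these patterns. Let $B(H)$ give their keys the interval $[h_j,h_j+1]$ in blocks $e\in H$, and $\{h_j\}$ elsewhere. The current box is $B(M)$. By (10) we may replace it by $B(G)$ at cost $\gamma$. After averaging over the patterns, $B(G)$ has the distribution of $\Pi_j(\{h_j\})$, which completes the induction.

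Finally, we always have $U(P_r)\ge r-\Gamma>r/2$ and $U(\Pi_r(\{0\}))\le\Gamma<r/2$. Hence $1\le\beta_r\le n^r\gamma$. Q.E.D.

Let $d$ be fixed and, in the digital case, let $q$ be polynomial in $m=n^{2r}$. For every constant gain, a fixed $r$ then gives $N(R+1)\ge2^{m^{\Omega(1)}}$. Taking instead $n=r^7$ shows that polynomial size and settling time force

$$\Gamma=\Omega(\log m/\log\log m).$$

A gain proportional to $m$ can be attained in general. The construction uses shifted grids, as in Kolmogorov's superposition theorem [22].

**Proposition 6:** Let $F:[0,1]^m\to[0,1]$ have Lipschitz constant 1 in the maximum norm, and let $1/\delta$ be an integer. Suppose a Boolean circuit with $C$ binary gates maps each point of the grid of spacing $\delta$ to a multiple of $\delta$ in $[0,1]$ within $\delta$ of its value under $F$, with both encoded in binary. Then some digital iteration with $d=2$ and $q=O(1/\delta)$ has gain $2m+2$ at amplitude $\delta$, with $N$ and $R$ of order $mC+m^2\log(2/\delta)$.

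**Proof:** Use $2m+1$ copies of the circuit. Copy $i$, for $i=0,\dots,2m$, rounds each datum down to $\delta(i+(2m+1)\mathbb Z)$ and replaces negative results by zero. Decode each copy's output into one number. Take the median of these numbers by a network of $O(m^2)$ binary minima and maxima.

On an interval of length at most $\delta$, at most one of the roundings is nonconstant. So at least $m+1$ copies have constant inputs throughout the data box. Their outputs settle within $(2m+2)\delta$ of $F(g(t))$.

The median network is monotone. Once settled, its output therefore lies between the median of the lower bounds on its inputs and the median of the upper bounds, whatever the delays. Both lie between the smallest and largest outputs of the constant copies. The whole network is acyclic, so Lemma 1 gives $R\le2N$. Q.E.D.

## 7. Conclusions

For monotone problems and continuous scalar updates, totally asynchronous tracking has the same power as monotone fixed point equations, up to a factor of two in size and fan-in. With bounded fan-in, that power does not suffice for the assignment problem at polynomial size, however much time is allowed. Shortest paths and assignments are thus separated by the two features emphasized in [1], freedom from synchronization and freedom from restarts.

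The results do not restrict asynchronous methods for a fixed instance, such as the auction algorithm [3]. Nor do they cover nonmonotone protocols that rely on ordered channels, or on private latches and sequence numbers, to restore synchronization. Proposition 5, unlike Proposition 3, bounds only the product of size and settling time. The best gain attainable in general with polynomial resources remains open between $\log m/\log\log m$ and $m$.
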